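# P-Matrix Linear Complementarity Problems and Oriented Matroid Programs Give Incomparable Classes of Cube Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orientations of the $n$-cube induced by linear programs have two generalizations that allow directed cycles. P-cubes come from linear complementarity problems with a P-matrix, and OM-cubes come from oriented matroid programs whose feasible region is a cube. Morris suggested in 2001 that neither class contains the other. We prove this. The classes agree for $n\le3$. For every $n\ge4$ some P-cube is not an OM-cube, and for every $n\ge16$ some acyclic OM-cube is not a P-cube. In neither direction do finitely many forbidden faces account for the difference. We also show that a P-matrix is hidden Minkowski if and only if the problems given by all of its triangular borderings are represented, with all tableau signs, by oriented matroid programs on a cube.

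## 1 Introduction and terminology

The linear complementarity problem (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for $w,z\ge0$ with $w=Mz+q$ and $w_iz_i=0$ for all $i$. Let $M$ be a *P-matrix*, that is, a matrix with positive principal minors. Each $u\in\{0,1\}^n$ then determines one solution of $w=Mz+q$ in which $z_i=0$ when $u_i=0$ and $w_i=0$ when $u_i=1$. The remaining member of the pair $w_i,z_i$ is the *$i$th basic variable* at $u$.

Write $u^i$ for $u$ with component $i$ changed, and $u^{ij}$ for $(u^i)^j$. The edge $\{u,u^i\}$ is the *$i$-edge* at $u$. It *points up* if it is directed toward the end with component $i$ equal to 1. Suppose that no basic variable is ever zero, and direct the $i$-edge away from $u$ when the $i$th basic variable at $u$ is negative. The resulting orientation, introduced by Stickney and Watson [15], is a *P-cube*. Its directed paths are the runs of simple principal pivot algorithms. An *LP-cube* is the orientation of a combinatorial cube given by a linear objective function.

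Morris [11] showed that LP-cubes are P-cubes, and constructed P-cubes with so many directed cycles that RANDOM-EDGE needs more than $\frac{n-1}{2}!$ expected pivots. Oriented matroid programs [1, Chapter 10] also generalize linear programs and may also have directed cycles. We call the orientation given by such a program on a cube an *OM-cube*. At the end of Section 2 of [11], Morris judged it likely that each of these two classes has members outside the other, and observed that no example was known in either direction. We settle both directions.

THEOREM **1.1**

*(a) For $n\le3$, an orientation of the $n$-cube is a P-cube if and only if it is an OM-cube.*

*(b) For every $n\ge4$ there is an $n$-dimensional P-cube that is not an OM-cube. If $n$ is even, it can be chosen so that all its proper faces are OM-cubes.*

*(c) For every $n\ge16$ there is an acyclic $n$-dimensional OM-cube that is not a P-cube. If $n$ is sufficiently large, it can be chosen so that all its faces of dimension at most $n/10$ are LP-cubes.*

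Thus no finite list of forbidden faces describes the intersection of the two classes inside either one of them.

Behind this question lies Mangasarian's [10] aim of solving an LCP by one linear program. Let $A_u$ be the matrix whose $i$th column is that of $I$ if $u_i=0$ and that of $M^T$ if $u_i=1$. As in [11], a P-matrix is *hidden Minkowski* if there is a vector $p$ with $A_u^{-1}p>0$ for all $u$. Its LCPs are then linear programs on the combinatorial cube $\{x\ge0: M^Tx\le p\}$.

In Section 2 we define what it means for an oriented matroid program on a cube to *represent* an LCP: it must reproduce the signs of all tableaux. Such programs represent more problems than linear programs do, including all of Morris's cyclic examples. Our second theorem shows that the whole gain is lost once one may append variables that have no influence on the old ones.

THEOREM **1.2** *For an $n\times n$ P-matrix $M$ and $H\in\mathbb R^{n\times n}$, let $M_H=\begin{pmatrix}M&0\\H&I\end{pmatrix}$. Then $M$ is hidden Minkowski if and only if, for all $H$ and all $q\in\mathbb R^{2n}$, the LCP $(M_H,q)$ is represented by an oriented matroid program on the $2n$-cube.*

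Several earlier papers compare classes of cube orientations. Gärtner, Morris and Rüst [6] proved the Holt–Klee condition for P-cubes. Klaus and Miyata [9] enumerated the 4-dimensional P-cubes by means of P-matroids. These are oriented matroids too, but they carry no feasible region.

Develin [2] and Foniok, Gärtner, Klaus and Sprecher [3] compared realizable with abstract orientations by counting. The family of orientations and the counting argument in Section 4 are theirs; what we add there is that the whole family consists of OM-cubes. Part (b) rests on a new necessary condition for OM-cubes, Theorem 3.2. It was suggested by Schönhardt's polyhedron [14] and the theory of lifting triangulations [13]. A different local acyclicity condition holds for symmetric positive definite LCPs [4].

## 2 OM-cubes and P-cubes

We use the following facts from [1].

- *Elimination.* If covectors $X,Y$ have opposite signs at $e$, there is a covector that is zero at $e$ and agrees with $X\circ Y$ wherever $X$ and $Y$ do not have opposite signs. The same is true of vectors. Every vector is orthogonal to every covector.
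- Oriented matroids of rank 2 are realizable.
- *Las Vergnas's theorem* [1, Theorem 7.1.8]. Let $\sigma$ assign $+$, $-$ or $0$ to each cocircuit, with $\sigma(-Y)=-\sigma(Y)$. Call $\sigma$ a *localization* if it gives the signs of the new element in a single-element extension of the same rank. That extension is determined by $\sigma$. A map $\sigma$ is a localization if and only if its restriction to each contraction of rank 2 is one.

Let $E=\{x_1,\dots,x_n,s_1,\dots,s_n\}$ name the facets of the cube. Put $b_i(u)=x_i$ if $u_i=0$ and $b_i(u)=s_i$ if $u_i=1$, and let $B(u)=\{b_1(u),\dots,b_n(u)\}$.

DEFINITION **2.1** *An oriented matroid $\mathcal L$ of rank $n+1$ on $E\cup\{g\}$ is cubical if, for every $u$, it has a covector $Y^u$ that is zero on $B(u)$ and positive on all other elements. A program on the $n$-cube is an extension $\mathcal M$ of a cubical oriented matroid by an element $f$, with the same rank.*

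The element $g$ is the hyperplane at infinity and $f$ is the objective. Any oriented matroid program whose feasible region is a cube takes this form after one contracts the constraints that vanish on the whole region and keeps one constraint for each facet.

The covectors $Y^u,Y^{u^1},\dots,Y^{u^n}$ show that $B(u)\cup\{g\}$ is a basis. Eliminating $g$ between $Y^{u^i}$ and $-Y^u$ gives the *direction* $D^{u,i}$ from $u$ to $u^i$. It is the unique cocircuit that vanishes on $g$ and on $b_k(u)$ for $k\ne i$ and is positive on $b_i(u)$. It is negative on $b_i(u^i)$, so $D^{u^i,i}=-D^{u,i}$.

DEFINITION **2.2** *An orientation of the $n$-cube is an OM-cube if there is a program on the $n$-cube in which $D^{u,i}_f=+$ for every directed edge $u\to u^i$.*

Every LP-cube is an OM-cube. So is every face of an OM-cube: to pass to a facet, contract its element and delete the element of the opposite facet.

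Let $\mathcal N(M,q)$ be the oriented matroid of the following linear forms on $\mathbb R^n$:
$$x_i,\qquad s_i=-(M^Tx)_i,\qquad f=-q^Tx .$$
Let $\mathcal N(M)$ be obtained from it by deleting $f$. It depends only on the signs of the minors of $M$. A program $\mathcal M$ on the cube *represents* $(M,q)$ if $\mathcal M/g=\mathcal N(M,q)$.

In that case the program and the LCP give the same orientation. Indeed, $w=Mz+q$ implies $f=-w^Tx-z^Ts$. Take the basic solution at $u$, and evaluate this identity on the direction $D^{u,i}$, scaled so that $b_i(u)=1$. The value of $f$ is the negative of the $i$th basic variable.

The next lemma is a standard use of localizations (compare [13]).

LEMMA **2.3** *Let $\mathcal L$ be cubical, and let $\mathcal N$ be an extension of $\mathcal L/g$ by an element $f$, of rank $n$. Then $\mathcal L$ extends to a program $\mathcal M$ with $\mathcal M/g=\mathcal N$.*

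**Proof** The cocircuits of $\mathcal L/g$ are those cocircuits of $\mathcal L$ that vanish on $g$. Let $\tau$ be the localization of $\mathcal N$. Put $\sigma(Y)=Y_g$ if $Y_g\ne0$, and $\sigma(Y)=\tau(Y)$ otherwise.

Consider the contraction of a flat of rank $n-1$ in $\mathcal L$. If the flat contains $g$, this is a rank 2 contraction of $\mathcal L/g$, on which $\sigma=\tau$. Otherwise $g$ is a nonzero linear form in a planar realization, and $\sigma$ is the sign of $g$ except possibly on the one pair of opposite cocircuits where $g$ vanishes. Then $\sigma$ is the sign of $g$ or of a small rotation of $g$. Hence $\sigma$ is a localization, and contracting $g$ in its extension gives $\mathcal N$. ∎

Call $M$ *liftable* if $\mathcal N(M)=\mathcal L/g$ for some cubical $\mathcal L$. By Lemma 2.3, the problem $(M,q)$ is represented by a program on the cube if and only if $M$ is liftable.

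PROPOSITION **2.4** *If the minors of $M$ have the same signs as the corresponding minors of a hidden Minkowski matrix $M'$, then $M$ is liftable. Every matrix $I+A$, where $A\ge0$ has spectral radius less than 1, is hidden Minkowski.*

**Proof** Let $p$ be a vector showing that $M'$ is hidden Minkowski. The forms $x_i$, $s_i=p_it-(M'^Tx)_i$ and $g=t$ on $\mathbb R^{n+1}$ define a cubical $\mathcal L$ with $\mathcal L/g=\mathcal N(M')=\mathcal N(M)$.

For the second assertion, the principal submatrices of $A$ have spectral radius less than 1, so $I+A$ is a P-matrix. Let $p=(I-A^T)^{-1}\mathbf 1>0$ and $U=\operatorname{diag}(u)$, so that $A_u=I+A^TU$. For $0\le x\le p$ we have $\mathbf 1\le p-A^Tx\le p$. The map $x\mapsto U(p-A^Tx)$ therefore has a fixed point $x$ in this box. The positive vector $y=p-A^Tx$ satisfies $A_uy=p$. ∎

For odd $m\ge3$ and $a>0$, define the $m\times m$ matrix $C_m(a)$ by
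$$(C_m(a)z)_i=z_i+az_{i+1},$$
with subscripts modulo $m$. Morris's examples are the P-cubes $Q_m$ of the problems $(C_m(2),-\mathbf 1)$.

The bipartite graph of the nonzero entries of $C_m(a)$ is a single cycle, so a proper square submatrix has at most one nonzero term in its determinant. Consequently,
$$\text{each minor of } C_m(a) \text{ is identically } 0, \text{ or is } \pm a^k, \text{ or is } 1+a^m. \tag{1}$$

COROLLARY **2.5** *Every $Q_m$ is an OM-cube.*

**Proof** By (1), corresponding minors of $C_m(2)$ and $C_m(\frac12)$ have the same sign. Apply Proposition 2.4. ∎

**Proof of Theorem 1.1(a)** By the enumerations in [15] and [5], recounted in [11, Section 2], a 3-dimensional P-cube is an LP-cube or is isomorphic to $Q_3$. In both cases it is an OM-cube. P-cubes of smaller dimension are faces of 3-dimensional ones.

Conversely, let $\mathcal M$ give an OM-cube with $n\le3$. Then $\mathcal M/g$ has rank at most 3 and at most 7 elements. Oriented matroids of rank at most 3 on at most 8 elements are realizable [7]. Taking $x_1,\dots,x_n$ as coordinates gives $\mathcal M/g=\mathcal N(M,q)$ for some $M$ and $q$.

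The determinant of the forms in $B(u)$ is $(-1)^{|u|}$ times the principal minor of $M$ on the support of $u$. It changes sign from $u$ to $u^i$, because $D^{u,i}$ has opposite signs on $b_i(u)$ and $b_i(u^i)$. All principal minors thus have the sign of the empty minor, and $M$ is a P-matrix. ∎

## 3 A sequence of P-cubes that are not OM-cubes

Two $c$-edges are *opposed* if exactly one of them points up. We first show that opposed edges in a square determine a sign in every program that gives the orientation.

LEMMA **3.1** *Let a program give an OM-cube in which the $c$-edges at $v$ and $v^k$ are opposed, where $k\ne c$. Let $D=\pm D^{v,c}$, with the sign chosen so that $D_f=+$. Then the sign of $D$ on $b_k(v^k)$ is $-$ if $v\to v^k$, and is $+$ if $v^k\to v$.*

**Proof** Contract $g$ and all $b_l(v)$ with $l\ne c,k$, and realize the result by linear forms on $\mathbb R^2$. Let $d$ and $d'$ be vectors along the $c$-edges at $v$ and $v^k$, with $f(d),f(d')>0$. Let $e$ realize $D^{v,k}$.

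Since the edges are opposed, the form $b_c(v)$ has opposite signs on $d$ and $d'$. It vanishes on $e$. After positive scaling we therefore have $d+d'=\lambda e$, and applying $f$ gives $\lambda f(e)>0$. The form $b_k(v^k)$ is zero on $d'$ and negative on $e$. Its sign on $d$ is thus opposite to that of $\lambda$, and hence to that of $f(e)$. ∎

Fix a vertex $u$ and a coordinate $c$ in an oriented cube. For distinct $i,j\ne c$, write $i\prec j$ if

- $u\to u^i\to u^{ij}$ is a directed path, and
- the $c$-edge at $u^i$ is opposed to the $c$-edges at both $u$ and $u^{ij}$.

THEOREM **3.2** *In an OM-cube, the relation $\prec$ has no cycle, for any choice of $u$ and $c$.*

**Proof** We may assume that $u=0$. Let $\eta=+$ if the $c$-edge at $u$ points up, and $\eta=-$ otherwise. We will show that $\prec$ agrees with the order in which the hyperplanes $s_i$ cross the line through this edge.

Suppose that $i\prec j$, and let $D=\pm D^{u^i,c}$ have $D_f=+$. Apply Lemma 3.1 at $v=u^i$, once with $k=i$ and once with $k=j$. It shows that $D$ is positive on $x_i$ and negative on $s_j$. This gives the second row of the table below. The third row is obtained from the first two by eliminating $x_i$.

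| | $x_i$ | $s_i$ | $s_j$ | $x_c$ | $g$ | $x_k,\ k\ne i,c$ |
|---|---|---|---|---|---|---|
| $Y^{u^i}$ | $+$ | $0$ | $+$ | $0$ | $+$ | $0$ |
| $-D$ | $-$ | $0$ | $+$ | $\eta$ | $0$ | $0$ |
| $X$ | $0$ | $0$ | $+$ | $\eta$ | $+$ | $0$ |

Both $X$ and $Y^u$ are covectors of the contraction by $\{x_k:k\ne c\}$. This contraction has rank 2, has basis $\{x_c,g\}$, and does not depend on $i$ or $j$. Fix a realization of it, and use $t=\eta x_c$ as the coordinate on the line $g=1$.

Every $s_k$ is an affine function of $t$. It is positive at $t=0$, which is the point $Y^u$, so it has at most one zero $t_k$. The covector $X$ shows that $t_i$ exists, that $t_i>0$, and that $s_j(t_i)>0$.

If $i\prec j$ is part of a cycle, then $t_j$ also exists and is positive. From $s_j(0)>0$ and $s_j(t_i)>0$ we get $t_i<t_j$. These inequalities cannot hold all the way around a cycle. ∎

We now identify vertices of the $m$-cube with subsets of $\{1,\dots,m\}$. For odd $m\ge3$, let $R_m$ be the following orientation of the $(m+1)$-cube, with $c=m+1$. Both facets on which coordinate $c$ is constant are copies of $Q_m$. The $c$-edges point up at the vertices
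$$\emptyset,\ \{1,2\},\ \{2,3\},\ \dots,\ \{m,1\},$$
and point down at all other vertices. In $R_3$, two copies of the cyclic 3-cube are joined by edges that alternate with the parity of the vertex.

PROPOSITION **3.3** *$R_m$ is a P-cube and is not an OM-cube.*

**Proof** We first compute the basic solutions of $(C_m(a),-\mathbf 1)$. Let $\zeta_l=(1-(-a)^l)/(1+a)$, so that $\zeta_0=0$ and $\zeta_l=1-a\zeta_{l-1}$. If $u\ne\mathbf 1$ and position $i$ is followed in $u$ by exactly $l-1$ consecutive ones, then
$$z_i-w_i=1-az_{i+1}=\zeta_l .$$
At $u=\mathbf 1$, every $z_i$ equals $1/(1+a)$. For $a>1$ the sign of $\zeta_l$ is $(-1)^{l+1}$ when $l\ge1$. So every $a>1$ gives the same P-cube $Q_m$. Denote the $z$-part of the basic solution at $u$ by $z(u)$.

For $h\in\mathbb R^m$ and $\theta\in\mathbb R$, consider the LCP with data
$$N(a,h)=\begin{pmatrix}C_m(a)&0\\h^T&1\end{pmatrix},\qquad q=\begin{pmatrix}-\mathbf 1\\-\theta\end{pmatrix}. \tag{2}$$
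The matrix is a P-matrix. For $a>1$, both facets with coordinate $c$ constant are copies of $Q_m$. The $c$-edge at $u$ points up if $h^Tz(u)<\theta$ and down if $h^Tz(u)>\theta$. With $a=1+\varepsilon$,
$$h^Tz(\emptyset)=0,\qquad h^Tz(\{i\})=h_i,\qquad h^Tz(\{i,i+1\})=h_{i+1}-\varepsilon h_i. \tag{3}$$

As $\varepsilon\to0$, a maximal run of $k$ ones in $u\neq\mathbf 1$ gives $\lceil k/2\rceil$ components of $z(u)$ that tend to 1, and the other components tend to 0. At $u=\mathbf 1$ all components tend to $\frac12$. Hence, if $h\ge\mathbf 1$,
$$\lim_{\varepsilon\to0}h^Tz(u)\ge\tfrac32\quad\text{for every } u \text{ not listed in (3).} \tag{4}$$
Taking $h=\mathbf 1$, $\theta=1-\varepsilon/2$ and $\varepsilon>0$ small gives exactly $R_m$.

At both $\emptyset$ and $\{i\}$ we have $w_{i+1}=-1$, for every $i$. Thus $\emptyset\to\{i\}\to\{i,i+1\}$ is a directed path, and the $c$-edges along it point up, down and up. At the origin we therefore have $1\prec2\prec\dots\prec m\prec1$. By Theorem 3.2, $R_m$ is not an OM-cube. ∎

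For $m=3$ no limit is needed. With $a=2$ and $h=\mathbf 1$, the value of $h^Tz(u)$ is $0,1,0,1$ for $|u|=0,1,2,3$. So $R_3$ is the P-cube of
$$M=\begin{pmatrix}1&2&0&0\\0&1&2&0\\2&0&1&0\\1&1&1&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-1\\-1\\-\frac12\end{pmatrix}.$$

PROPOSITION **3.4** *Every proper face of $R_m$ is an OM-cube.*

**Proof** It suffices to treat the facets. The two with coordinate $c$ constant are covered by Corollary 2.5.

Let $i\le m$. The facet $u_i=0$ is given by the LCP for $R_m$ with index $i$ deleted. Its matrix is $I+A$ with $A\ge0$ nilpotent, so Proposition 2.4 applies.

For the facet $u_i=1$ we use different values of $h$ and $\theta$ in (2). Each minor of $N(a,h)$ is an affine function of $h$ whose coefficients are zero or, up to sign, minors of $C_m(a)$. By (1), it either vanishes for all $a$ and $h$, or is a nonzero affine function of $h$ at $a=1$. Choose $h\in(1,\frac54)^m$ outside the zero sets of these finitely many nonzero functions, with distinct components and with $h_{i+1}<h_i$.

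For small $\varepsilon>0$, corresponding minors of $N(1+\varepsilon,h)$ and $N(1-\varepsilon,h)$ now have the same sign. The second matrix is $I+A$ with $A\ge0$ of spectral radius $1-\varepsilon$. By Proposition 2.4, the first is liftable.

Put $a=1+\varepsilon$ and $\theta=h_i-\varepsilon/2$. By (3) and (4), for small $\varepsilon$ no value $h^Tz(u)$ equals $\theta$, so (2) gives an OM-cube. Among the vertices that contain $i$, the inequality $h^Tz(u)<\theta$ holds exactly at $\{i,i+1\}$ and $\{i-1,i\}$. This OM-cube therefore agrees with $R_m$ on the facet $u_i=1$. ∎

**Proof of Theorem 1.1(b)** For even $n$ take $R_{n-1}$. For odd $n$, form the direct sum of the LCP for $R_{n-2}$ with the problem $w=z+1$. Its P-cube has $R_{n-2}$ as a face. ∎

The obstruction can also be hard to detect.

COROLLARY **3.5** *Given rational data $(M,q)$ that define a P-cube, it is co-NP-hard to decide whether this P-cube is an OM-cube.*

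**Proof** Let $d_1,\dots,d_k,b$ be a SUBSET SUM instance in positive integers. In (2), replace $C_m(a)$ by $C_3(2)\oplus I_k$, and take $h=(1,1,1,2d_1,\dots,2d_k)$ and $\theta=2b+\frac12$.

If some subset of the $d_j$ sums to $b$, fixing the $k$ new coordinates accordingly gives the face $R_3$. If no subset does, the orientation is unchanged when the first three components of $h$ are replaced by 0. The matrix then has the form $C_3(2)\oplus T$, with $T-I$ nonnegative and nilpotent. Its minors have the signs of those of $C_3(\frac12)\oplus T$, so it is liftable. ∎

## 4 OM-cubes that are not P-cubes

Let $\varphi:\{0,1\}^{n-1}\to\{0,1\}$ be monotone nondecreasing. Define an orientation $S_\varphi$ of the $n$-cube as follows. All $i$-edges with $i<n$ point up. The $n$-edge over $u\in\{0,1\}^{n-1}$ points up if and only if $\varphi(u)=1$. This orientation is acyclic, since only one coordinate can ever decrease along a directed path. Orientations of this kind are counted in [2] and [3].

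PROPOSITION **4.1** *Every $S_\varphi$ is an OM-cube. It is an LP-cube if there are positive numbers $\alpha_i$ and a number $\beta$ such that $\alpha^Tu-\beta$ is positive when $\varphi(u)=1$ and negative when $\varphi(u)=0$.*

**Proof** Let $\mathcal L$ be the cubical oriented matroid of the polytope
$$0\le y\le1,\qquad 0\le x_i\le1+y\quad(i<n),$$
where $y=x_n$. For $i<n$, its $i$-edges have upward direction $(e_i,0)$. Its $n$-edge over $u$ has upward direction $(u,1)$. The objective $\alpha^Tx-\beta y$ proves the second assertion.

The contraction $\mathcal L/g$ is given by the hyperplanes $x_i=0$, $x_i=y$ and $y=0$. Its cocircuits correspond to the vectors $\pm(e_i,0)$ and $\pm(u,1)$. Put $\sigma(e_i,0)=+$. Put $\sigma(u,1)=+$ if $\varphi(u)=1$, and $\sigma(u,1)=-$ otherwise. Give opposite vectors opposite signs.

There are two kinds of 2-dimensional intersections of the hyperplanes. Those contained in $y=0$ are coordinate planes. They contain only two pairs of cocircuits, so they impose no condition on $\sigma$. Each of the others contains three pairs, represented by
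$$(u,1),\qquad (e_i,0),\qquad (u+e_i,1)=(u,1)+(e_i,0),$$
where $u_i=0$. A linear form that is positive on the second vector can take any nonzero signs on the other two, except $+$ on the first together with $-$ on the third. Monotonicity of $\varphi$ excludes this case.

So $\sigma$ is a localization of $\mathcal L/g$, and Lemma 2.3 supplies a program with orientation $S_\varphi$. ∎

The next bound is the $2^{O(n^3)}$ estimate of [3]. We repeat its proof to obtain an explicit constant.

LEMMA **4.2** *For $n\ge3$, there are at most $2^{n(n+1)(n+3)}$ P-cubes of dimension $n$.*

**Proof** Warren's theorem [16] says that $k\ge l$ real polynomials of degree at most $d$ in $l$ variables take at most $(4edk/l)^l$ sign patterns without zeros.

By Cramer's rule, each basic variable is a polynomial of degree at most $n$ in the entries of $(M,q)$, divided by a positive principal minor. One such polynomial for each edge determines the P-cube. With $k=n2^{n-1}$, $d=n$ and $l=n(n+1)$, we have $4edk/l<2^{n+3}$. ∎

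**Proof of Theorem 1.1(c)** Given $k$ and a set $X$ of vectors of weight $k$ in $\{0,1\}^{n-1}$, let $\varphi_X(u)=1$ exactly when $|u|>k$ or $u\in X$. This function is monotone, and different sets $X$ give different acyclic OM-cubes. For $n=16$ and $k=7$ we have
$$\binom{15}{7}=6435>5168=16\cdot17\cdot19 .$$
With each further increase of $n$, the middle binomial coefficient grows by a factor of at least $\frac32$, and $n(n+1)(n+3)$ grows by a smaller factor. Lemma 4.2 now gives the first assertion.

For the second, a Hamming ball of radius $n/10$ in $\{0,1\}^{n-1}$ has at most $2^{0.47n}$ points. A greedy choice gives at least $2^{0.53n-1}$ vectors at mutual distances greater than $n/10$. At least a fraction $1/n$ of them have a common weight $k$. For large $n$, Lemma 4.2 shows that some subset $X$ of these gives an orientation $S_{\varphi_X}$ that is not a P-cube.

Consider a face of dimension at most $n/10$. Its projection to $\{0,1\}^{n-1}$ contains at most one member of $X$. If it contains none, then $\varphi_X$ is given there by the sign of $|u|-k-\frac12$. If it contains $v\in X$, then $\varphi_X$ is given there by the sign of
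$$|u|-k-\frac{\operatorname{dist}(u,v)-\frac12}{2n}.$$
Both expressions are affine in $u$ with positive coefficients, and neither vanishes at a vertex. By Proposition 4.1 the face is also a face of an LP-cube, so it is an LP-cube. ∎

The same count shows that the proportion of OM-cubes that are P-cubes tends to zero.

It also yields an explicit, though large, example. Take 15 variables $u_i$ and one variable $y_J$ for each 7-element set $J\subseteq\{1,\dots,15\}$, and let
$$\varphi(u,y)=\bigvee_J\Big(y_J\wedge\bigwedge_{i\in J}u_i\Big).$$
Fixing $y$ gives $2^{6435}$ different orientations of the 16-cube as faces of $S_\varphi$. They cannot all be P-cubes. Since faces of P-cubes are P-cubes [15], the OM-cube $S_\varphi$ is not a P-cube.

## 5 Liftable matrices and hidden Minkowski matrices

In Section 3, one appended row destroyed the liftability of $C_m(a)$ for suitable $a>1$. We now show that $n$ rows do the same for every P-matrix that is not hidden Minkowski.

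PROPOSITION **5.1** *Let $M$ be an $n\times n$ P-matrix that is not hidden Minkowski. There is a nonsingular $n\times n$ matrix $H$ such that no $2n\times2n$ matrix $\widehat M$ whose first $n$ columns are $\begin{pmatrix}M\\H\end{pmatrix}$ is liftable.*

**Proof** No vector $p$ has positive inner product with all rows of all the matrices $A_u^{-1}$. By Gordan's theorem, these rows are positively dependent. Choose a minimal positively dependent set of them. After positive scaling we obtain column vectors $r_0,\dots,r_k$, with $1\le k\le n$, such that $r_1,\dots,r_k$ are linearly independent and
$$r_0+r_1+\dots+r_k=0 .$$
Choose a nonsingular $H$ with $Hr_l=e_l$ for $1\le l\le k$. Then $Hr_0=-(e_1+\dots+e_k)$.

Suppose that $\mathcal N(\widehat M)=\mathcal L/g$ with $\mathcal L$ cubical. Write $x=(x_1,\dots,x_n)$, $y=(x_{n+1},\dots,x_{2n})$ and $s=(s_1,\dots,s_n)$. Among the forms defining $\mathcal N(\widehat M)$ we have $s=-M^Tx-H^Ty$. The linear relations that involve only $s$, $x$ and $y$ are therefore exactly
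$$r^Ts+(Mr)^Tx+(Hr)^Ty=0,\qquad r\in\mathbb R^n. \tag{5}$$
The signs of the coefficients for $r=r_l$ form a vector of $\mathcal L/g$. Extend it to a vector $V^l$ of $\mathcal L$.

We claim that $V^l_g=-$. For some $u$ and $i$, the vector $A_u^Tr_l$ is a positive multiple of $e_i$. Its $j$th component is the coefficient in (5) of $s_j$ if $u_j=0$, and of $x_j$ if $u_j=1$. Let $\hat u=(u,0)\in\{0,1\}^{2n}$, and note that $B(\hat u)$ contains all of $y$. Thus $V^l$ has exactly one nonzero entry on $E\setminus B(\hat u)$, and that entry is positive. Orthogonality with $Y^{\hat u}$ proves the claim.

Now eliminate $y_1$ between $V^0$ and $V^1$, then eliminate $y_2$ between the result and $V^2$, and continue through $V^k$. For $l\ge1$, the only nonzero entry of $V^l$ on $y$ is a $+$ at $y_l$. So step $l$ changes the entry at $y_l$ from $-$ to $0$ and leaves the other entries on $y$ unchanged. The entry at $g$ stays negative, and the entries at $s_{n+1},\dots,s_{2n}$ stay zero.

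The final vector, restricted to $E$, is the sign pattern of a relation (5) with $Hr=0$. As $H$ is nonsingular, $r=0$. We have found a vector of $\mathcal L$ with support $\{g\}$. This is impossible, since $g$ belongs to a basis. ∎

**Proof of Theorem 1.2** If $M$ is not hidden Minkowski, apply Proposition 5.1 with $\widehat M=M_H$.

Conversely, suppose that $A_u^{-1}p>0$ for all $u$, and let $H$ be arbitrary. For $M_H$ use the vector $(p,\delta\mathbf 1)$. At the vertex $(u,v)\in\{0,1\}^{2n}$, the solution of the corresponding system is
$$\big(A_u^{-1}(p-\delta H^Tv),\ \delta\mathbf 1\big).$$
For small $\delta>0$ this is positive at every vertex. So $M_H$ is hidden Minkowski, and Proposition 2.4 applies. ∎

The failure occurs even for strictly convex quadratic programs.

COROLLARY **5.2** *There is a symmetric positive definite $12\times12$ matrix none of whose LCPs is represented by a program on the cube.*

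**Proof** Let $M$ be the circulant matrix with first row $(5,3,1,0,1,3)$. The entries of $M-I$ are $2+2\cos\frac{\pi(i-j)}3$, so $M-I$ is a Gram matrix and $M$ is positive definite.

For $u=\{i-1,i+1\}$, row $i$ of $A_u^{-1}$ is $e_i-\frac12(e_{i-1}+e_{i+1})$. These six rows sum to zero, so $M$ is not hidden Minkowski (compare [8], [12]). With $H$ from Proposition 5.1 and $t$ large, the matrix $\begin{pmatrix}M&H^T\\H&tI\end{pmatrix}$ is positive definite and is not liftable. ∎

We end with the limits of these results. Theorem 1.2 and Corollary 5.2 concern all tableau signs, whereas Theorem 1.1 concerns the orientation alone. None of them rules out a reduction from the P-matrix LCP to oriented matroid programming that abandons the given cube.

The least dimension of an OM-cube that is not a P-cube lies between 4 and 16, and we have not determined it. Finally, every $R_m$ contains directed cycles. We do not know whether every acyclic P-cube is an OM-cube.
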